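# Proving Tweedie's Correction Unbiased Without Integration by Parts: "One Band, Two Averages" for Predicted Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning predictions of household wealth shrink toward the mean, which attenuates the treatment effects estimated from them. Pettersson, Jerzak, and Daoud (2025) showed that, under Gaussian Berkson error, a density-score adjustment makes the prediction conditionally unbiased for the true outcome. We give a simpler proof. Among units whose true wealth lies in a given band, we average the prediction error and the adjustment separately, and the two averages coincide. The argument needs no conditional density, differentiation under an integral, product rule, or boundary term at infinity. Unbiasedness of group means and treatment-effect estimates follows. We also show that our one smoothness assumption is necessary, so the simplification costs no generality.

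## Introduction

Satellite imagery now supplies wealth estimates for places that surveys rarely reach (Jean et al. 2016). These estimates tend to be too high for poor locations and too low for rich ones, so comparisons between groups understate the true differences. The bias can be addressed with new labels (Angelopoulos et al. 2023) or a modified training loss (Ratledge et al. 2022).

Pettersson, Jerzak, and Daoud (2025), henceforth PJD, avoid both. From each prediction they subtract the noise variance times the score of the prediction density. Their main theoretical result is that the corrected prediction, given the true outcome, has mean equal to that outcome (their Proposition 3). It therefore yields unbiased group means and treatment effects (their Proposition 5).

Their proof combines two identities for the score of the true outcome, and shorter routes are available in the literature on diffusion models and Stein's method. Every route we know either differentiates a convolution or integrates the derivative of a product.

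We avoid both operations by considering a *band* of true outcomes. The integral of a score against its density over an interval is the difference of that density's values at the endpoints. Using this fact once for the prediction and once for the noise proves the theorem.

## Problem Setup & Related Work

The mathematics behind the correction is classical. Tweedie's formula expresses a posterior mean through a marginal score (Robbins 1956; Efron 2011). The relation that PJD call score swapping says that the score of an independent sum is the conditional mean of the score of either summand. It goes back to Stam (1959) and Blachman (1965), and De Bortoli et al. (2024) call it the target score identity. The calibration theorem can also be read as a case of the integration-by-parts identity for exponential families (Hudson 1978). Our contribution is the proof, and we claim none of these identities as new.

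**Setup.** For a generic unit, let $Y$ be the true outcome, $\hat Y$ the prediction, and $A$ a group or treatment label. As in PJD, errors follow the Berkson model

$$
Y=\hat Y+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad \varepsilon\perp\hat Y,\qquad \sigma>0. \tag{A1}
$$

PJD leave their regularity conditions informal. We assume that

$$
\hat Y\text{ has a density }p\text{ that is absolutely continuous on bounded intervals.} \tag{A2}
$$

This says that $p(v)-p(u)=\int_u^v p'$ for all $u<v$. The density may have corners and may vanish.

The score is $s=p'/p$, set to zero where this ratio is undefined. Every zero of $p$ is a minimum, so $p'$ vanishes there whenever it exists. Hence $sp=p'$ almost everywhere. PJD's pseudo-outcome is

$$
\widetilde Y=\hat Y-\sigma^2 s(\hat Y).
$$

So that the means in the theorem exist, we take $Y$ and $\widetilde Y$ to be integrable. Then $s(\hat Y)=(Y-\varepsilon-\widetilde Y)/\sigma^2$ is integrable too. Appendix A covers the case where only conditional means exist.

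## Proofs of Calibration

We first describe the existing arguments, then give the band argument and its causal consequence.

### Existing Proofs (Score Swapping, Posterior Score, Test Functions)

Write $\phi$ for the density of $\varepsilon$ and $q$ for the density of $Y$.

PJD start from Tweedie's formula for $\mathbb E[\hat Y\mid Y]$, which involves $q'/q$. They identify $q'/q$ with $\mathbb E[s(\hat Y)\mid Y]$ by differentiating under the integral, integrating by parts, discarding a boundary term, and applying Bayes' rule. Alternatively, one can put the derivative on $p$ from the start, provided that this interchange is justified (De Bortoli et al. 2024, Appendix A.1, first proof).

The shortest earlier argument we know uses the fact that a posterior score has mean zero (De Bortoli et al. 2024, Appendix A.1, second proof; Kahouli et al. 2025; see also Duston and Bui-Thanh 2026, Section 3). It has three steps:

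1. Bayes' rule gives the conditional density $\rho_y(x)=p(x)\phi(y-x)/q(y)$.
2. The product rule gives $\sigma^2\rho_y'(x)=\{y-x+\sigma^2s(x)\}\rho_y(x)$.
3. One assumes or verifies that $\rho_y$ vanishes at $\pm\infty$, and concludes that $\int\rho_y'=0$.

The argument closest to ours in structure characterizes scores by integration by parts against smooth test functions. It then applies that formula to one independent summand at a time (e.g., Nourdin, Peccati, and Swan 2014). We keep the device of treating one summand at a time, but test against intervals, for which no integration by parts is needed. The idea of replacing integration by parts with Fubini's theorem and a truncated Gaussian mean appears in Stein's (1981) proof of his lemma.

### The Band Argument

Since $sp=p'$ and $t\phi(t)=-\sigma^2\phi'(t)$, for all $u<v$ we have

$$
\mathbb E\big[s(\hat Y)\,\mathbf 1\{u<\hat Y\le v\}\big]=p(v)-p(u), \tag{1}
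$$

$$
\mathbb E\big[\varepsilon\,\mathbf 1\{u<\varepsilon\le v\}\big]=-\sigma^2\{\phi(v)-\phi(u)\}. \tag{2}
$$

The convolution $q(y)=\int p(x)\phi(y-x)\,dx$ is finite because $\phi$ is bounded. It can be read as an average over either summand:

$$
q(y)=\mathbb E[\phi(y-\hat Y)]=\mathbb E[p(y-\varepsilon)]. \tag{3}
$$

**Proposition 1 (Calibration; PJD, Proposition 3).** *Under (A1) and (A2), $\mathbb E[\widetilde Y\mid Y]=Y$.*

*Proof.* Fix a band $B=\{u<Y\le v\}$. By independence and Fubini's theorem, we may average over either summand of $Y$ while holding the other fixed. Holding $\varepsilon$ fixed, (1) and (3) give

$$
\mathbb E[s(\hat Y)\mathbf 1_B]=\mathbb E[p(v-\varepsilon)-p(u-\varepsilon)]=q(v)-q(u). \tag{4}
$$

Holding $\hat Y$ fixed, (2) and (3) give

$$
\mathbb E[\varepsilon\mathbf 1_B]=-\sigma^2\,\mathbb E[\phi(v-\hat Y)-\phi(u-\hat Y)]=-\sigma^2\{q(v)-q(u)\}. \tag{5}
$$

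Thus $Y-\widetilde Y=\varepsilon+\sigma^2s(\hat Y)$ integrates to zero on every band. The finite signed measure $C\mapsto\mathbb E[(Y-\widetilde Y)\mathbf 1\{Y\in C\}]$ vanishes on all intervals $(u,v]$, and hence on all Borel sets. By definition, $\mathbb E[Y-\widetilde Y\mid Y]=0$. $\square$

**Remark.** The proof shows what the correction does. By (5), the raw prediction overstates the wealth held in the band by

$$
\mathbb E[(\hat Y-Y)\mathbf 1_B]=\sigma^2\{q(v)-q(u)\}.
$$

This is positive where the wealth density rises and negative where it falls. By (4), the correction removes exactly this amount.

**Proposition 2 (Group means and treatment effects; PJD, Proposition 5).** *Assume also that $\hat Y\perp A\mid Y$. Then*

$$
\mathbb E[\widetilde Y\mid A]=\mathbb E[Y\mid A].
$$

*For binary $A$, let $\hat\tau$ be the difference between the averages of $\widetilde Y$ in nonempty random samples from the groups $A=1$ and $A=0$. Then*

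$$
\mathbb E[\hat\tau]=\mathbb E[Y\mid A=1]-\mathbb E[Y\mid A=0].
$$

*Under random assignment, meaning $Y=Y(A)$ and $A\perp Y(a)$ for $a=0,1$, this equals $\tau=\mathbb E[Y(1)]-\mathbb E[Y(0)]$.*

*Proof.* Because $\widetilde Y$ is a function of $\hat Y$, conditional independence and Proposition 1 give

$$
\mathbb E[\widetilde Y\mid Y,A]=\mathbb E[\widetilde Y\mid Y]=Y.
$$

Taking expectations given $A$ proves the first claim. The sample average in group $a$ therefore has mean $\mathbb E[Y\mid A=a]$, which is $\mathbb E[Y(a)]$ under random assignment. $\square$

### What Is Simplified?

Table 1 lists the operations used by each proof.

| Proof | Conditional density | Derivative under an integral | Product rule or integration by parts | Boundary terms at infinity | Test class |
|---|---|---|---|---|---|
| Tweedie and score swapping (PJD) | Yes | Yes | Yes | Yes | None |
| Tweedie, with the derivative put on $p$ | Yes | Yes | No | No | None |
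| Posterior score | Yes | No | Yes | Yes | None |
| Smooth test functions | No | No | Yes | No | $C_c^\infty$ |
| **Bands (this work)** | **No** | **No** | **No** | **No** | Intervals |

*Table 1: Ingredients of proofs of the calibration identity.*

With its regularity conditions taken for granted, the posterior-score calculation is about as short as ours on the page. The saving is in what a complete proof requires. Our only calculus is (1) and (2), which are the definitions of the two scores in integral form. Our only general tools are Fubini's theorem and the fact that intervals determine a finite measure (Billingsley 1995, Theorems 18.3 and 10.3). The posterior argument already relies on Fubini's theorem and uniqueness of measures to obtain the joint density in its first step, and it then needs its second and third steps as well.

## Discussion and Conclusion

Tweedie's correction is calibrated because the prediction error and the adjustment have the same integral over every band of true outcomes. Gaussianity enters only in (2), where it makes the score of the noise proportional to the noise.

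Three limits of the theorem remain. (a) It concerns the true $s$ and $\sigma$, and estimating them adds error. (b) The condition $\hat Y\perp A\mid Y$ is substantive. Reich (2026) discusses why undoing overall compression need not recover a treatment effect. (c) Some smoothness is indispensable. If $\hat Y$ is uniform on $[0,1]$, its pointwise score is zero almost surely. Then $\widetilde Y=\hat Y$ is bounded and cannot have the unbounded conditional mean $Y$. Appendix A shows that no other function of $\hat Y$ works in this case either.

## A. Is Any Generality Lost?

Propositions 1 and 2 do not depend on this appendix. Here we check that the band argument covers every case in which the calibration identity is true, however PJD's regularity conditions are read. This includes the identity at each individual value $y$.

Assume only (A1), and let $\hat Y$ have an arbitrary law $\mu$. For a Borel function $T$, put

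$$
G_T(y)=\int T(x)\phi(y-x)\,\mu(dx).
$$

Then $q=G_1>0$ is the density of $Y$, and the usual version of the conditional mean is $\mathbb E[T(\hat Y)\mid Y=y]=G_T(y)/q(y)$.

**Proposition 3 (Exact scope of calibration).** *Suppose that this conditional mean exists, in the sense that $G_{|T|}(y)<\infty$ for almost every $y$. The following are equivalent:*

*(i) $\mathbb E[T(\hat Y)\mid Y=y]=y$ for almost every $y$.*

*(ii) The same equality holds for every $y$.*

*(iii) Assumption (A2) holds and $T(\hat Y)=\widetilde Y$ almost surely.*

*Proof.* We have $\phi(y-x)=\phi(x)\,e^{xy/\sigma^2}e^{-y^2/(2\sigma^2)}$, and $e^{xy/\sigma^2}$ is monotone in $y$. Hence, for $u\le y\le v$,

$$
\phi(y-x)\le e^{u^2/(2\sigma^2)}\phi(u-x)+e^{v^2/(2\sigma^2)}\phi(v-x).
$$

We can choose $u$ and $v$ arbitrarily far out with $G_{|T|}$ finite at both. So $G_{|T|}$ is finite everywhere and locally bounded, and dominated convergence makes $G_T$ and $q$ continuous. In particular, (i) and (ii) are equivalent.

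*(iii) implies (ii).* For a band $B=\{u<Y\le v\}$, we have $\mathbb E[|\widetilde Y|\mathbf 1_B]=\int_u^vG_{|T|}<\infty$. Since $Y$ is bounded on $B$, the variable $s(\hat Y)\mathbf 1_B=(Y-\varepsilon-\widetilde Y)\mathbf 1_B/\sigma^2$ is integrable. This is all that (4) and (5) require, and they give

$$
0=\mathbb E[(Y-\widetilde Y)\mathbf 1_B]=\int_u^v\{yq(y)-G_T(y)\}\,dy.
$$

The integrand is continuous and $u<v$ are arbitrary, so it vanishes everywhere.

*(ii) implies (iii).* We adapt the standard Laplace-transform proof of completeness for exponential families. Let $\nu(dx)=\phi(x)\mu(dx)$. With $z=y/\sigma^2$, statement (ii) reads

$$
\int T(x)e^{zx}\,\nu(dx)=\sigma^2z\int e^{zx}\,\nu(dx),\qquad z\in\mathbb R.
$$

Both integrals converge absolutely for all real $z$, so they extend to entire functions, and the equality holds at $z=it$ for real $t$. There it says that the finite signed measure $T\nu$ has the same Fourier transform as the tempered distribution $-\sigma^2\nu'$. Hence $T\nu=-\sigma^2\nu'$.

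A distribution on $\mathbb R$ is determined by its derivative up to a constant. Therefore $\nu$ has a density of the form

$$
h(x)=c-\sigma^{-2}\int_{(-\infty,x]}T\,d\nu .
$$

Substituting $d\nu=h\,dx$ on the right shows that $h$ is absolutely continuous, with $h'=-Th/\sigma^2$ almost everywhere. Thus $\mu$ has the density $p=h/\phi$, which satisfies (A2), and $\sigma^2p'(x)=\{x-T(x)\}p(x)$ almost everywhere. Dividing by $p$ where it is positive gives $T(\hat Y)=\hat Y-\sigma^2s(\hat Y)$ almost surely. $\square$
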